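# Random Projection Is Near-Optimal for Two-Client Convex Low-Rank Fine-Tuning in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated low-rank adaptation (LoRA) presumes that a low-rank update is cheap to learn jointly. We determine its cost in the convex case. Clients hold convex $L$-smooth losses on $m\times n$ matrices, with $m\le n$. Their average has a minimizer of rank at most $r$ and Frobenius norm at most $R$. Let $\varepsilon$ be the target accuracy and $\kappa=LR^2/\varepsilon$. For two clients, with $rn$ and $\kappa$ above absolute constants and $\kappa\le(m/r)(rn)^{2/3}$, we prove that the optimal number of bits is, up to logarithmic factors,

$$\Psi=\min\{rn\kappa,\ n\sqrt{rm\kappa}\}.$$

The lower bound covers every randomized interactive protocol. The upper bound holds for any number of clients and all $\kappa\ge1$. It takes $\widetilde O(\sqrt\kappa)$ rounds, in which the server only adds shared random projections of exact gradients. Within the stated range, acceleration saves no bits for $\kappa\le m/r$, and beyond that point low rank saves only the square root of the parameter ratio.

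## 1 Introduction

LoRA (Hu et al., 2021) describes an update of an $m\times n$ layer by $O(rn)$ numbers. Federated LoRA (Zhang et al., 2024) exchanges these numbers in every round. ProLoRA (Anonymous, 2027) shortens the messages further with a shared random orthogonal projection (ROP). Since ROP is linear, the server can add the messages and broadcast the sum without compressing again.

Such methods are compared with one another, but the comparisons leave two questions open. How many bits does a low-rank solution require? Does restricting the server to addition lose anything against sparsification, recompression, or extensive local training?

For smooth convex losses, uncompressed accelerated descent uses about $mn\sqrt\kappa$ bits. One might hope to replace $mn$ by the adapter size and pay $rn\sqrt\kappa$. We show that this is impossible and identify the correct cost. Our contributions, for convex smooth losses with a rank-$r$ minimizer, are as follows.

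- **An algorithm with direct aggregation.** ROP of exact gradients, followed by a spectral decoder, uses $\widetilde O(\Psi)$ bits per client and $\widetilde O(\sqrt\kappa)$ rounds. It needs no bound on heterogeneity (Theorem 1).
- **A matching lower bound for all protocols.** Two clients need $\Omega(\Psi/\log n)$ bits when $rn$ and $\kappa$ exceed absolute constants and $\kappa\le(m/r)(rn)^{2/3}$ (Theorem 2). In particular, they need $\Omega(mn)$ bits once $\kappa\ge m/r$, even when $r=1$.
- **An information inequality.** In high dimension, we bound the rate at which two parties can learn a vector on which their private orthogonal matrices nearly agree (Theorem 3). This takes the lower bound polynomially beyond the size of the full matrix.

## 2 Related Work

ProLoRA proves a non-convex stationarity rate for projected factor updates. It does not address optimality. Common random projections also underlie CORE (Yue et al., 2023). Acharya et al. (2019) obtain sublinear communication through sparsified mirror descent, including for matrix models. The closest predecessor of Theorem 1 is the accelerated directional-derivative method of Dvurechensky et al. (2021), whose $\ell_1$ geometry gives the analogous square-root saving for sparse vectors. Our algorithm combines that idea with stochastic acceleration (Lan, 2012). The main novelty here is the lower bound.

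For unrestricted protocols, the classical bound of Tsitsiklis and Luo (1987) is the dimension times a logarithm. Ghadiri et al. (2024) study regression and linear programming in terms of dimension and input precision. The published bounds we know that contain a factor $\sqrt\kappa$ restrict the algorithm or the compressor (Arjevani and Shamir, 2015; He et al., 2023).

**Table 1:** Bits per client, ignoring logarithms.

| Result | Bound | Scope |
|---|---|---|
| Uncompressed acceleration | $\le mn\sqrt\kappa$ | Does not use the rank |
| Tsitsiklis and Luo | $\ge mn$ | All protocols, no rank promise |
| Describing the answer | $\ge rn$ | All protocols |
| Theorem 1 | $\le\Psi$ | Direct aggregation |
| Theorem 2 | $\ge\Psi$ | All two-client protocols, in the stated range |

Our lower bound borrows several ideas. These are conditional information direct sums (Bar-Yossef et al., 2004), lookup tables that convert search into decision (Anshu et al., 2016), and the removal of heavy directions, in the spirit of Göös et al. (2017). Simchowitz et al. (2018) track progress toward a planted eigenvector in the matrix–vector query model. We track such progress when the messages are arbitrary.

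## 3 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\alpha$ for a Schatten norm, and $\|\cdot\|_{\rm op}$ for the operator norm. Logarithms are natural, and all implicit constants are absolute.

### 3.1 Federated Low-Rank Fine-Tuning

Let $1\le r\le m\le n$. Client $i\in[N]$ holds a loss $F_i(W)$, where $W\in\mathbb R^{m\times n}$ is the update to the base weights. The goal is to minimize $F=\frac1N\sum_iF_i$.

### 3.2 System Model

The clients and the server exchange bits according to an arbitrary protocol tree. Shared randomness and local computation are free, and the number of rounds is unrestricted. Each client knows its entire loss. The server initially knows only the problem parameters. The *cost* is the worst-case number of bits sent and received by any one client.

### 3.3 Problem Definition

A protocol *solves* an instance if, with probability at least $2/3$, the server outputs $W$ with $F(W)-\min F\le\varepsilon$. The output need not have low rank. The lower bound therefore also applies to methods that must return an adapter.

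## 4 Our Method

### 4.1 Technical Overview

**Projection noise is small in operator norm.** Identify matrices with vectors in $\mathbb R^{mn}$. Let $P$ project onto a uniformly random $s$-dimensional subspace, and put $q=s/(mn)$.

**Proposition 1.** *For every matrix $G$,*

$$\mathbb E[PG]=qG,\qquad \mathbb E\|PG\|^2=q\|G\|^2,\qquad \mathbb E\|PG/q-G\|_{\rm op}^2\le\frac{24n}{s}\|G\|^2.$$

A decoder adapted to the nuclear norm therefore sees relative noise of order $rn/s$. Smoothness provides two ways to absorb this noise: comparison with the minimizer, and a projected gradient step. They give the two terms of $\Psi$.

**Why no protocol does better.** We place about $m/r$ independent problems in disjoint groups of rows. Each hides a vector on which two private orthogonal matrices nearly agree. Exactly one hidden vector has a close neighbor in a list held by the first client, and its group supports the minimizer. To find that group, the clients must learn a substantial amount about many hidden vectors. Theorem 3 shows that each one is expensive.

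### 4.2 Details of the Algorithm

Rescale so that $L=R=1$. Set $\alpha=1+1/\log(3m)$, $\nu=24rn/s$, and

$$\Phi(W)=\frac{\|W\|^2}{2}+\frac{e^2\|W\|_\alpha^2}{2r(\alpha-1)},\qquad a_t=\min\Big\{\frac t4,\ \frac1{4\nu}+\frac{qt}{16\nu}\Big\},\qquad \Lambda_t=\sum_{k\le t}a_k,\qquad \theta_t=\frac{a_t}{\Lambda_t}.$$

**Algorithm 1.** Start from $W_0=Z_0=0$. For $t=1,\dots,T$:

1. **Query.** Set $X_t=(1-\theta_t)W_{t-1}+\theta_tZ_{t-1}$. Draw a shared uniform orthonormal frame $U_t\in\mathbb R^{mn\times s}$.
2. **Projection.** Client $i$ rounds each entry of $U_t^\top\nabla F_i(X_t)/\eta$ to an adjacent integer, without bias. It sends the integers modulo $2^b$.
3. **Aggregation.** The server broadcasts their sum modulo $2^b$. Every party reads the entries as signed integers and applies $\eta U_t/N$, obtaining $\widetilde G_t$.
4. **Update.** Every party computes $Z_t$ and $W_t$ from

$$\nabla\Phi(Z_t)=\nabla\Phi(Z_{t-1})-a_t\widetilde G_t/q,\qquad W_t=X_t+\theta_t(Z_t-Z_{t-1})-\widetilde G_t/2.$$

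The output is $W_T$. Inverting $\nabla\Phi$ acts only on singular values. Like ProLoRA's residual filter, this step uses shared state and needs no communication. Unlike ProLoRA, the algorithm projects the full gradient, and its iterates need not have low rank.

## 5 Theoretical Analysis

**Assumption 1 (Convexity and smoothness).** Each $F_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Low-rank solution).** $F$ has a global minimizer $W_\star$ with $\operatorname{rank}W_\star\le r$ and $\|W_\star\|\le R$.

**Theorem 1 (Upper bound).** *Let Assumptions 1–2 hold, $\kappa\ge1$, and $1\le s\le mn$. For suitable $\eta$, Algorithm 1 solves the problem with*

$$T=O\big((\sqrt\kappa+\Psi/s)\log(3m)\big),\qquad b=O(\log(2Nn\kappa)).$$

*Taking $s=\lceil\Psi/\sqrt\kappa\rceil$ gives $\widetilde O(\sqrt\kappa)$ rounds and cost $\widetilde O(\Psi)$.*

**Theorem 2 (Lower bound).** *There are absolute constants $c,n_0,\kappa_0>0$ with the following property. Let $N=2$, $rn\ge n_0$, and $\kappa\ge\kappa_0$. Every protocol that solves all instances satisfying Assumptions 1–2 has cost at least $c\min\{rn\kappa,mn\}$. If also $\kappa\le(m/r)(rn)^{2/3}$, its cost is at least $c\Psi/\log n$.*

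The proof of Theorem 2 uses the following distribution. Call the clients Alice and Bob.

**Definition 1 (Planted pair).** Fix a dimension $p$ and $\lambda\in(0,1]$. Put $\sigma=1/p$ and $\rho=\sqrt{1-\sigma^2}$. Independently draw a Haar matrix $A\in O(p)$ and vectors $x,\zeta,g,\zeta'\sim\mathcal N(0,I_p)$. Set

$$z=\rho Ax+\sigma\zeta,\qquad \omega=(x,z),\qquad v=\sqrt\lambda\,x+g,\qquad Y_\gamma=\sqrt\gamma\,x+\zeta'.$$

Given $\omega$, draw $B$ from the conditional law of $A$, independently of everything else. Alice sees $(A,v)$ and Bob sees $(B,v)$.

Thus $Ax\approx Bx$, and $v$ is a weak public hint about $x$. Neither party sees $Y_\gamma$, which serves to measure progress.

**Theorem 3 (Information inequality).** *Let $p$ be sufficiently large and $(\log p/p)^{1/3}\le\lambda\le1$. Let $\Pi$ be the transcript of a private-coin protocol of at most $p^3$ bits on a planted pair. Put $J=I(A;\Pi\mid v)+I(B;\Pi\mid v)$. Then*

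$$I(Y_{99};\Pi\mid A,v)=O\big(\lambda p+\sqrt{\lambda pJ}\big).$$

For small $\lambda$, learning $\Omega(p)$ nats therefore requires revealing $\Omega(p/\lambda)$ nats about the matrices. Appendices B, C and D prove Theorems 1, 3 and 2, respectively.

## 6 Implications

These consequences are worst-case statements in the range of Theorem 2, up to logarithmic factors.

### 6.1 Equal Communication Rounds

To finish in $\widetilde O(\sqrt\kappa)$ rounds, messages of size $\min\{rn\sqrt\kappa,n\sqrt{rm}\}$ are necessary and sufficient. For $\kappa\ge m/r$, this is the geometric mean of the adapter size and the layer size.

### 6.2 Equal Message Size

A method that exchanges one rank-$r$ adapter per round, at logarithmic precision, needs $\min\{\kappa,\sqrt{\kappa m/r}\}$ rounds. Shrinking its messages by a further factor multiplies this lower bound by the same factor. Error feedback, local training, and server-side recompression cannot avoid it. Savings that exceed this limit must use structure beyond Assumptions 1–2.

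## 7 Conclusion

For two clients with convex smooth losses, in the stated range, learning a low-rank update costs $\widetilde\Theta(\Psi)$ bits. Random projection with direct aggregation attains this cost.

We do not determine the cost for larger $\kappa$ or its optimal dependence on a growing number of clients. The constants are not optimized, and one of our hard losses has an exponentially long description.

# Appendix

## A Preliminaries

Besides basic information inequalities and Gaussian and Hoeffding concentration, we use five facts.

**(F1)** For $1<\alpha\le2$, the function $\|W\|_\alpha^2/(2(\alpha-1))$ is differentiable and $1$-strongly convex in $\|\cdot\|_\alpha$ (Ball et al., 1994).

**(F2)** Let $\xi$ have a finite second moment. Let $Y_\gamma=\sqrt\gamma\,\xi+\zeta'$, where $\zeta'$ is standard Gaussian and independent of $(\xi,S,S')$. Subtracting two instances of the I-MMSE formula (Guo et al., 2005) gives

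$$I(Y_\Gamma;S'\mid S)=\frac12\int_0^\Gamma\mathbb E\big\|\mathbb E[\xi\mid S,S',Y_\gamma]-\mathbb E[\xi\mid S,Y_\gamma]\big\|^2d\gamma.$$

**(F3)** For Haar $Q\in O(d)$ and $1\le k\le d/4$, we have $\mathbb E(\operatorname{tr}Q^k)^2\le k+1$ (Diaconis and Evans, 2001).

**(F4)** For a uniform unit vector $u\in\mathbb R^d$ and $t\ge0$, we have $\Pr[u_1\ge t]\le e^{-dt^2/2}$. Hence $u$ lies in any fixed ball of radius $1/2$ with probability at most $e^{-3d/8}$.

**(F5)** If $\mathbb Ee^{-\iota}\le1$, then $\Pr[\iota\ge t]\le(\mathbb E\iota+1)/t$ for $t>0$. This is Markov's inequality, since the negative part of $\iota$ is at most $e^{-\iota}$. It applies to log-likelihood ratios.

## B Proof of the Upper Bound

### B.1 Proof of Proposition 1

The case $s=mn$ is trivial. Otherwise rotational invariance gives

$$PG=\beta G+\sqrt{\beta(1-\beta)}\,\|G\|\,\xi.$$

Here $\beta\sim\mathrm{Beta}(s/2,(mn-s)/2)$, and $\xi$ is an independent uniform unit vector in $G^\perp$. We have $\mathbb E\beta=q$, which gives the first two identities, and $\mathbb E(\beta/q-1)^2\le2/s$.

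A standard Gaussian $m\times n$ matrix has mean squared operator norm at most $(\sqrt m+\sqrt n)^2+1\le5n$. By Jensen's inequality, so does its projection onto $G^\perp$. Thus $\mathbb E\|\xi\|_{\rm op}^2\le5n/(mn-1)\le10/m$. The third expectation is therefore at most $(4/s+20n/s)\|G\|^2$. ∎

### B.2 Proof of Theorem 1

We first analyze the algorithm without modular reduction. Let $D$ be the Bregman divergence of $\Phi$. We have $\|W\|_1\le e\|W\|_\alpha$ and $\|W_\star\|_\alpha\le\sqrt r$. With (F1), these give

$$D(Z',Z)\ge\frac{\|Z'-Z\|^2}{2}+\frac{\|Z'-Z\|_1^2}{2r},\qquad D(W_\star,0)\le5\log(3m).\tag{1}$$

Since $a_t/t$ is nonincreasing, $\Lambda_t\ge ta_t/2$. Consequently

$$a_t^2/\Lambda_t\le1/2,\qquad \nu a_t^2\le a_t/2+q\Lambda_t/4.\tag{2}$$

Write $G=\nabla F(X_t)$, $\delta=Z_t-Z_{t-1}$, $\Xi=\widetilde G_t/q-G$, and $F_\star=F(W_\star)$. Smoothness gives

$$F(W_t)\le F(X_t)+\theta_t\langle G,\delta\rangle+\theta_t^2\|\delta\|^2-\tfrac12\langle G,\widetilde G_t\rangle+\tfrac14\|\widetilde G_t\|^2.$$

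Convexity and the inequality $F(X_t)-F_\star\le\langle G,X_t-W_\star\rangle-\|G\|^2/2$ give

$$\Lambda_t(F(X_t)-F_\star)\le\Lambda_{t-1}(F(W_{t-1})-F_\star)+a_t\langle G,Z_{t-1}-W_\star\rangle-\tfrac{a_t}2\|G\|^2.$$

The update of $Z_t$ gives

$$a_t\langle G+\Xi,Z_t-W_\star\rangle=D(W_\star,Z_{t-1})-D(W_\star,Z_t)-D(Z_t,Z_{t-1}).$$

Put $\mathcal V_t=\Lambda_t(F(W_t)-F_\star)+D(W_\star,Z_t)$. The rounding error in $\widetilde G_t$ has conditional mean zero and squared norm at most $s\eta^2$, so $\Xi$ is conditionally centered. Also,

$$a_t|\langle\Xi,\delta\rangle|\le ra_t^2\|\Xi\|_{\rm op}^2/2+\|\delta\|_1^2/(2r).$$

Combining these relations with (1), (2) and Proposition 1, conditionally on the past, yields

$$\mathbb E_t\mathcal V_t-\mathcal V_{t-1}\le\Big(\nu a_t^2-\frac{a_t}2-\frac{q\Lambda_t}4\Big)\|G\|^2+s\eta^2\Big(\frac{\Lambda_t}4+\frac{ra_t^2}{q^2}\Big).$$

The first term is nonpositive. An $\eta$ that is inverse polynomial in $n$ and $T$ makes the second at most $1/T$. Thus $\mathcal V_t+1-t/T$ is a nonnegative supermartingale. By its maximal inequality, with probability at least $2/3$,

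$$\max_t\mathcal V_t\le\bar{\mathcal V}:=18\log(3m).$$

The stated $T$ ensures $\Lambda_T\ge Ta_T/2\ge\bar{\mathcal V}\kappa$. On this event, therefore, $F(W_T)-F_\star\le1/\kappa$.

On the same event, convexity and (1) give

$$\|G\|^2\le2(F(X_t)-F_\star)\le2\bar{\mathcal V}\max\{1,1/a_1\}.$$

Every aggregated integer is thus polynomially bounded in $N,n,\kappa$. With the stated $b$, modular reduction changes none of the decoded sums. ∎

## C Proof of the Information Inequality

### C.1 Lemmas and Their Proofs

Each of $A,B$ is independent of $(x,v)$, and each is independent of $z$. Moreover, $(B,x,z)$ and $(B^\top,z,x)$ have the same law as $(A,x,z)$.

**Lemma 1.** *Let $S$ be any random variable jointly distributed with $(B,\omega)$. For every integer $1\le k\le p$,*

$$\max\{I(x;S\mid z),\,I(z;S\mid x)\}\le I(\omega;S\mid B)+\frac{I(B;S)}k+O(k\log p).$$

*Proof.* By symmetry it suffices to bound the first quantity. We may assume that the right side is finite.

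Given $(B,S)$, draw $k$ independent copies of $\omega$ and arrange them as $X,Z\in\mathbb R^{p\times k}$. Let $P_S$ be their law given $S$. Let $Q$ be their law when $B$ is Haar and the copies are drawn given $B$ alone. Data processing gives

$$\mathbb E\,\mathrm{KL}(P_S\|Q)\le I(B;S)+kI(\omega;S\mid B).\tag{3}$$

The density of $Q$ is $\varphi(X)Q(Z\mid X)$, where $\varphi$ is standard Gaussian. The factor $Q(\cdot\mid X)$ is the Haar average of $\mathcal N(\rho BX,\sigma^2I)$. It depends only on the $k\times k$ triangular factor of $X$ in its QR decomposition.

Round that factor to the grid $p^{-3}\mathbb Z$ and call the result $\widehat R$. Each column of $X$ is marginally standard Gaussian, so the entries of $\widehat R$ have mean absolute value $O(\sqrt p)$. Hence $H(\widehat R)=O(k^2\log p)$.

For $\delta=1/(pk)$, Gaussian densities on $\mathbb R^{pk}$ satisfy

$$\mathcal N(\mu,\sigma^2I)\le(1+\delta)^{pk/2}e^{\|\mu-\mu'\|^2/(2\sigma^2\delta)}\,\mathcal N(\mu',(1+\delta)\sigma^2I).$$

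The squared rounding error is at most $k^2p^{-6}\le\sigma^2\delta$. Averaging over $B$ therefore gives $Q(Z\mid X)\le e\,Q'(Z\mid\widehat R)$ for a probability kernel $Q'$. Let $w$ be the unconditional law of $\widehat R$, and let $\bar Q$ be the $w$-mixture of $Q'$. Then

$$Q(Z\mid X)\le e\,\bar Q(Z)/w(\widehat R).$$

It follows that the left side of (3) is at least

$$\mathbb E\,\mathrm{KL}\big(P_S(X\mid Z)\|\varphi\big)+\mathbb E\,\mathrm{KL}\big(P_S(Z)\|\bar Q\big)-1-H(\widehat R).$$

The second term is nonnegative. Since $\varphi$ is a product over columns, the first is at least $kI(x;z,S)\ge kI(x;S\mid z)$. Divide by $k$. ∎

Call $S=(v,S^\circ)$ a *record* if $S^\circ$ is finite-valued and

$$\Pr[S^\circ=s\mid A,B,\omega,v]=\alpha_s(A,v)\beta_s(B,v).$$

Here $\alpha_s,\beta_s\in[0,1]$, and $\sum_s\alpha_s\beta_s=1$ for all $A,B,v$. A protocol transcript together with $v$ is a record.

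**Lemma 2 (Alice knows little beyond the record).** *For every record $S$ and integer $1\le k\le p$,*

$$\max\{I(x;A\mid S),\,I(z;A\mid S)\}\le\frac{\lambda p}2+\frac{I(B;S)}k+O(k\log p).$$

*Proof.* Condition on $v$ and suppress the index $s=S^\circ$. Let $\bar\alpha,\bar\beta$ be the means of $\alpha,\beta$ given $\omega$. Let $\alpha_0,\beta_0$ be their Haar means, and let $P=\Pr[S^\circ=s\mid v]$.

Conditional independence of $A,B$ given $\omega$, and nonnegativity of relative entropy, respectively give

$$I(A,\omega;S^\circ\mid v)=\mathbb E\log\frac{\alpha\bar\beta}P,\qquad I(A;S^\circ\mid v)\ge\mathbb E\log\frac\alpha{\alpha_0}.$$

Subtract these relations and add the corresponding inequality for $B$:

$$I(\omega;S^\circ\mid A,v)+I(\omega;S^\circ\mid B,v)\le\mathbb E\log\frac{\bar\alpha\bar\beta}P+\mathbb E\log\frac{\alpha_0\beta_0}P.$$

The first term on the right equals $I(\omega;S^\circ\mid v)$. The second is nonpositive, because $\sum_s\alpha_0\beta_0=1$. Also,

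$$I(\omega;v\mid A)=I(\omega;v\mid B)=I(\omega;v)\le\lambda p/2.$$

Therefore

$$I(\omega;S\mid A)+I(\omega;S\mid B)\le I(\omega;S)+\lambda p/2.$$

On the right, expand $I(\omega;S)=I(z;S)+I(x;S\mid z)$ and apply Lemma 1. On the left, use

$$I(\omega;S\mid A)\ge I(z;S\mid A)=I(z;S)+I(z;A\mid S).$$

Cancelling the common terms, which are finite, proves the bound for $z$. Exchanging $x$ and $z$ in these last two steps proves the bound for $x$. ∎

**Phases.** Assume the hypotheses of Theorem 3 and $J\le p/\lambda$. Fix an integer $1\le\ell\le2/\lambda$. Pad $\Pi$ to exactly $C\le p^3$ bits, and define

$$\iota_t=\log\frac{\Pr[\Pi_{\le t}\mid A,v]}{\Pr[\Pi_{\le t}\mid v]}.$$

Set $\tau_0=0$. Let $\tau_{j+1}$ be the first $t>\tau_j$ with $\iota_t\ge\iota_{\tau_j}+p/100$, or $C$ if there is none. Put

$$S_j=(v,\Pi_{\le\tau_j},\tau_1,\dots,\tau_j),\qquad 0\le j\le\ell.$$

Alice can evaluate the stopping rule, so its indicator can be absorbed into $\alpha_s$. Thus each $S_j$ is a record. Furthermore, $I(B;S_j)\le J+\ell\log(C+1)=O(p/\lambda)$. Apply Lemma 2 with $k=\lceil\lambda p/\log p\rceil$. Since $\lambda^3p\ge\log p$,

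$$I(x;A\mid S_j)+I(z;A\mid S_j)=O(\lambda p).\tag{4}$$

There is also a kernel $Q_j$, not depending on $A$, such that

$$\Pr[S_{j+1}=s'\mid A,S_j]\le2Ce^{p/100}Q_j(s'\mid S_j)\le e^{p/50}Q_j(s'\mid S_j).\tag{5}$$

To construct it, choose the new length uniformly from $\{\tau_j+1,\dots,C\}$. Draw all new bits except the last from the transcript law given $v$ and the current prefix. Draw the last bit uniformly. Before that bit the likelihood ratio is below $e^{p/100}$, which proves (5). If $\tau_j=C$, the kernel is trivial.

**Lemma 3 (Progress in one phase).** *For $0\le j<\ell$, we have $I(Y_{99};S_{j+1}\mid A,S_j)=O(\lambda p)$.*

*Proof.* Write $S=S_j$ and $S'=S_{j+1}$. Fix $0<\gamma\le99$ and put $Y=Y_\gamma$.

*Step 1: Approximating Alice's estimate.* Define

$$\hat x_S=\mathbb E[x\mid A,S,Y],\qquad f_S(Y)=\mathbb E[x\mid S,Y],\qquad h_S(AY)=\mathbb E[Ax\mid S,AY],$$

$$\epsilon_S=\|\hat x_S-f_S(Y)\|+\|A\hat x_S-h_S(AY)\|.$$

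Use the same notation for $S'$, and set $\epsilon=\epsilon_S+\epsilon_{S'}$.

The noise $A\zeta'$ is standard Gaussian and independent of $(A,\omega,S')$. By (F2), the mean squares of the two terms of $\epsilon_S$ integrate to $2I(A;Y_{99}\mid S)$ and $2I(A;AY_{99}\mid S)$. Data processing and the Gaussian channel bound give

$$I(A;Y_{99}\mid S)\le I(A;x\mid S),\qquad I(A;AY_{99}\mid S)\le I(A;z\mid S)+\tfrac{99}2\mathbb E\|Ax-z\|^2.$$

Since $\mathbb E\|Ax-z\|^2\le2/p$, equation (4) yields

$$\int_0^{99}\mathbb E\epsilon^2\,d\gamma=O(\lambda p).\tag{6}$$

Let $\Delta=\hat x_{S'}-\hat x_S$. By (F2), it suffices to show that $\int_0^{99}\mathbb E\|\Delta\|^2d\gamma=O(\lambda p)$.

We have $\mathbb E(\|x\|^2-2p)_+\le\mathbb E(\|x\|^2-p)^2/(4p)=1/2$. By Jensen's inequality, every conditional mean of $x$ obeys the same bound. Hence, for every event $\mathcal E$,

$$\mathbb E[\|\Delta\|^2\mathbf 1_{\mathcal E}]\le8p\Pr[\mathcal E]+2.\tag{7}$$

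*Step 2: A test that rarely passes.* Fix the value of $S$. For a continuation $s'$ and a vector $y$, put

$$\Delta_1=f_{s'}(y)-f_S(y),\qquad \Delta_2=h_{s'}(Ay)-h_S(Ay).$$

Conditional quantities for impossible continuations may be defined arbitrarily. Given a subspace $V$ of dimension at most $2\ell$, let $u$ be the component of $\Delta_1$ orthogonal to $V+\operatorname{span}(y)$. The *$V$-test passes* if

$$\|A\Delta_1-\Delta_2\|<\|u\|/2.$$

For fixed $V,s',y$ and Haar $A$, condition on the restriction of $A$ to $V+\operatorname{span}(y)$. This fixes $\Delta_2$ and $A(\Delta_1-u)$. The vector $Au$ is uniform on a sphere in a subspace of dimension at least $p/2$. By (F4), the conditional probability of passing is at most $e^{-p/6}$.

Let $\iota'$ be the log-ratio of the densities of $Y$ given $(A,S')$ and given $S'$. By (4) and (F5),

$$\Pr[\iota'>p/50]=O(\lambda).$$

Call $(A,S)$ *rich* if, for every $V$ of dimension at most $2\ell$,

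$$\Pr[\text{the $V$-test passes on }(S',Y),\ \iota'\le p/50\mid A,S]\ge p^{-2}.$$

We show that rich pairs are rare. Fix $S$ and take $A$ Haar. Independently of $A$, draw $\ell$ independent pairs $(s',y)$, with $s'\sim Q_j(\cdot\mid S)$ and $y$ distributed as $Y$ given $S'=s'$. Test them in order, each time letting $V$ be the span of all earlier vectors $y$ and $\Delta_1$.

Earlier tests depend only on $A|_V$, so all tests pass with probability at most $e^{-\ell p/6}$. For a rich $A$, equation (5) shows that each test passes with conditional probability at least $p^{-2}e^{-p/25}\ge e^{-p/20}$. The rich matrices therefore have Haar measure at most $e^{-\ell p/10}$.

Iterating (5) bounds the true joint law of $(A,S)$ by $e^{\ell p/50}$ times a law under which $A$ is Haar and independent of $S$. Hence

$$\Pr[(A,S)\text{ is rich}]\le e^{-p/20}.$$

For each non-rich pair, choose a subspace $V=V(A,S)$ witnessing that it is not rich. The Jankov–von Neumann selection theorem makes this choice universally measurable. For rich pairs put $V=\{0\}$. Under the true distribution, this test passes with probability at most

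$$e^{-p/20}+p^{-2}+O(\lambda)=O(\lambda).$$

Let $P$ project onto $V+\operatorname{span}(Y)$. Both $\|\Delta-\Delta_1\|$ and $\|A\Delta_1-\Delta_2\|$ are at most $\epsilon$. If the test fails, then $\|u\|\le2\epsilon$, so $\|(I-P)\Delta\|\le3\epsilon$. By (7),

$$\mathbb E\|\Delta\|^2\le O(\lambda p)+\mathbb E\|P\Delta\|^2+9\mathbb E\epsilon^2.\tag{8}$$

*Step 3: The remaining directions.* Given $(A,S,Y)$, the mean square of $\Delta$ in any known direction is at most the mean squared error of any predictor of $x$ in that direction.

On $V$, use the predictor $Y/\sqrt\gamma$. Since $\zeta'$ is independent of $V$, the total error is at most $2\ell/\gamma$.

The remaining direction is that of $Y^\perp=(I-P_V)Y$. Given $x$ and $V$, its squared norm is noncentral chi-squared with at least $p-2\ell$ degrees of freedom. Therefore

$$\|Y^\perp\|^2\ge p/4,\qquad \|Y\|^2\le200p$$

except with probability $e^{-\Omega(p)}$. The exceptional event is determined by $(A,S,Y)$ and contributes $O(1)$ by (7).

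Predict $\langle x,Y^\perp\rangle$ by $\sqrt\gamma\,p-\|P_VY\|^2/\sqrt\gamma$. The absolute error is at most

$$|\langle x,Y\rangle-\sqrt\gamma\,p|+\|P_V\zeta'\|\,\|Y\|/\sqrt\gamma.$$

The first term has second moment $(2\gamma+1)p$. After division by $\|Y^\perp\|$, the mean squared error outside the exceptional event is $O(\ell/\gamma)$.

Thus $\mathbb E\|P\Delta\|^2=O(\min\{p,\ell/\gamma\})$. Its integral over $\gamma$ is $O(\ell\log p)=O(\lambda p)$. Integrating (8) and using (6) completes the proof. ∎

### C.2 Proof of Theorem 3

If $J>p/\lambda$, the claim follows from $I(Y_{99};x)=O(p)$. Otherwise take

$$\ell=\max\{1,\lceil\sqrt{J/(\lambda p)}\rceil\}\le2/\lambda.$$

In the filtration generated by $(A,v,\Pi_{\le t})$, the process $\iota_t$ is a submartingale and $e^{-\iota_t}$ is a supermartingale. Hence $\mathbb E\iota_{\tau_\ell}\le J$ and $\mathbb Ee^{-\iota_{\tau_\ell}}\le1$.

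If $\tau_\ell<C$, then $\iota_{\tau_\ell}\ge\ell p/100$. By (F5), this has probability at most $100(J+1)/(\ell p)$. Outside this event, $S_\ell$ contains the entire transcript. Thus (F2) and the bound in (7) give

$$I(Y_{99};\Pi\mid A,S_\ell)=O(1+J/\ell).$$

Adding the $\ell$ bounds from Lemma 3 gives

$$I(Y_{99};\Pi\mid A,v)=O(\ell\lambda p+J/\ell)=O\big(\lambda p+\sqrt{\lambda pJ}\big).\qquad∎$$

## D Proof of the Lower Bound

### D.1 The Instances

Rescale so that $L=1$ and $R=2$. Put $p=\lfloor rn/10\rfloor$ and $M_0=4\lfloor m/r\rfloor=O(p)$. Below, $o(1)$ is uniform as $p\to\infty$. Suppose that the integer $M$ and the number $\lambda$ satisfy

$$4\le M\le M_0,\qquad(\log p/p)^{1/3}\le\lambda\le10^{-4},\qquad\varepsilon=\frac4\kappa\le\frac{\lambda^2}{10^7M}.\tag{9}$$

Choose $M$ disjoint blocks of $2p+1$ matrix entries, each contained in $r$ rows. Four such blocks fit in each group of $r$ rows. Write the coordinates of block $j$ as $(t_j,y_j,w_j)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$.

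Give each block an independent planted pair, and set $c_j=Y_{99,j}/10$, which is standard Gaussian. Also give it an independent list $\mathcal L_j$ of $\lceil e^{3p/1000}\rceil$ independent standard Gaussian vectors. Call this law $\mathbb P_0$. Obtain $\mathbb P_j$ by replacing a uniformly chosen entry of $\mathcal L_j$ with $c_j$.

A bar denotes division by $\sqrt p$. Let $\mathcal A_j$ be the compact convex set of pairs $(y,w)$ satisfying

$$\|y\|\le2,\quad\|w-A_jy\|\le3\sigma,\quad\langle\bar v_j,y\rangle\ge0.9\sqrt\lambda,\quad\operatorname{dist}(y,\operatorname{conv}\bar{\mathcal L}_j)\le0.11.$$

Let $K_1$ be the convex hull of the matrices that equal $(1,y,w)$ in one block $j$, with $(y,w)\in\mathcal A_j$, and vanish elsewhere. If there are none, take $K_1=\{0\}$. Let $K_2$ be the subspace defined by $w_j=B_jy_j$ for all $j$. Set

$$F_i(W)=\tfrac12\operatorname{dist}(W,K_i)^2,\qquad i=1,2.$$

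These losses are convex and $1$-smooth. Alice's depends only on $\mathsf A=(A_j,v_j)_{j\le M}$ and the lists. Bob's depends only on $\mathsf B=(B_j)_{j\le M}$.

### D.2 Lemmas and Their Proofs

**Lemma 4 (A solution identifies the block).** *Under $\mathbb P_j$, with probability $1-o(1)$, Assumption 2 holds and every $\varepsilon$-optimal matrix has $t_j>t_i$ for all $i\ne j$.*

*Proof.* Gaussian concentration shows that, with probability $1-o(1)$, every block satisfies

$$0.99\le\|\bar x\|\le1.01,\quad\|A\bar x-B\bar x\|\le3\sigma,\quad\langle\bar v,\bar x\rangle\ge0.9\sqrt\lambda,\quad\|\bar x-\bar c\|\le0.11.$$

The matrix with $(1,\bar x_j,B_j\bar x_j)$ in block $j$ and zeros elsewhere then lies in $K_1\cap K_2$. It has rank at most $r$, norm at most $2$, and loss zero.

Now fix another block and drop its index. Its list is independent of $x$. Except with probability $O(e^{3p/1000-p/200})$, every normalized list entry has inner product at most $0.1\|\bar x\|$ with $\bar x$. Every $(y,w)\in\mathcal A$ then has $\langle\bar x,y\rangle\le0.25$, and therefore

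$$\langle\bar g,y\rangle\ge0.65\sqrt\lambda.\tag{10}$$

Put $U=B^\top A$. Let $O_x$ be the plane rotation taking $x$ to $Ux$, and put $Q=O_x^\top U$. Then $\|U-Q\|_{\rm op}\le4\sigma$. Given $x$, the law of $U$ is invariant under right multiplication by the stabilizer of $x$. Thus $Q$ is Haar on that stabilizer and independent of $g$.

Let $K=\lceil400/\lambda\rceil$. By (F3) and Markov's inequality,

$$\sum_{k=1}^K|\operatorname{tr}Q^k|\le p/2$$

except with probability $O(K^3/p^2)=O(1/(p\log p))$. On this event, any matrix $E=\sum_{k=0}^{K-1}b_kQ^k$ with $b_k\in[0,1]$ has $\|E\|^2\le2Kp$ and $\|E\|_{\rm op}\le K$. Gaussian concentration then gives $\|E^\top\bar g\|\le2\sqrt K$, except with probability $e^{-p/(8K)}$.

Apply this to the two sums in the identity

$$I=\frac1K\sum_{k=0}^{K-1}Q^k+\Big(\sum_{k=0}^{K-1}\big(1-\tfrac{k+1}K\big)Q^k\Big)(I-Q).$$

For all $y$, we obtain

$$\langle\bar g,y\rangle\le2\|y\|/\sqrt K+2\sqrt K\,\|y-Qy\|.$$

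Together with (10), this forces $\|y-Qy\|\ge0.011\lambda$ on $\mathcal A$. Hence

$$\|w-By\|\ge0.011\lambda-11\sigma\ge\lambda/100.$$

Since $M=O(p)$, this holds in all blocks other than $j$ with probability $1-o(1)$.

Finally, suppose $F(W)\le\varepsilon$, and let $W'$ be the projection of $W$ onto $K_1$. Then $\|W-W'\|\le2\sqrt\varepsilon$ and $\operatorname{dist}(W',K_2)^2\le8\varepsilon$. The coordinates $t_i'$ of $W'$ form a probability vector, so

$$8\varepsilon\ge\frac12\sum_{i\ne j}\Big(\frac{\lambda t_i'}{100}\Big)^2\ge\frac{\lambda^2(1-t_j')^2}{2\cdot10^4M}.$$

By (9), $t_j'\ge0.87$. Thus $t_j$ is the largest of the corresponding coordinates of $W$. ∎

**Lemma 5 (Detecting a list entry requires information).** *Let $\Pi$ be the transcript of a deterministic protocol with at most $p^3$ bits. With information computed under $\mathbb P_0$,*

$$\mathrm{TV}\big(\mathbb P_j(\Pi),\mathbb P_0(\Pi)\big)\le0.06+\frac{1000}p\,I(c_j;\Pi\mid\mathsf A)+o(1).$$

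*Proof.* Write $\varrho(\cdot\mid\cdot)$ for conditional densities of $c_j$ under $\mathbb P_0$, relative to standard Gaussian measure. On $(\mathsf A,\mathsf B,\mathcal L)$, the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is the average of $\varrho(c\mid\mathsf A,\mathsf B)$ over $c\in\mathcal L_j$.

A transcript defines a rectangle. Hence $\mathsf B$ and $\mathcal L$ remain independent under $\mathbb P_0$ given $(\mathsf A,\Pi)$. The likelihood ratio on $(\mathsf A,\mathcal L,\Pi)$ is consequently

$$\mathcal R=\frac1{|\mathcal L_j|}\sum_{c\in\mathcal L_j}\varrho(c\mid\mathsf A,\Pi).$$

Replace by zero the terms that exceed $e^{p/1000}$. For fixed $\mathsf A$ and a fixed transcript, a truncated term has Gaussian mean $1-\chi$, where

$$\chi=\mathbb P_0[\log\varrho(c_j\mid\mathsf A,\Pi)>p/1000\mid\mathsf A,\Pi].$$

The list is independent of $\mathsf A$. By Hoeffding's inequality and a union bound over transcripts, $\mathcal R\ge1-\chi-0.01$ except with probability

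$$2^{p^3}\exp(-2\cdot10^{-4}e^{p/1000})=o(1).$$

The total variation is at most $\mathbb E_0(1-\mathcal R)_+\le0.01+\mathbb E_0\chi+o(1)$. By (F5),

$$\mathbb E_0\chi\le1000\,(I(c_j;\mathsf A,\Pi)+1)/p.$$

Finally, $I(c_j;\mathsf A)\le I(x_j;v_j)\le\lambda p/2$ and $\lambda\le10^{-4}$. ∎

### D.3 Proof of Theorem 2

Alice and Bob can simulate the server by exchanging their uplink messages. This gives a protocol of length $C$, at most twice the original cost, whose transcript determines the output. Extend it arbitrarily to inputs that violate the promise. Both claimed bounds are $O(p^{7/3})$, so we may assume $C\le p^3$.

Suppose (9) holds. By Lemma 4, we can fix the coins so that the transcript identifies $j$ under $\mathbb P_j$ with average probability at least $2/3-o(1)$. Under $\mathbb P_0$, the corresponding average is at most $1/M\le1/4$. Lemma 5 now gives

$$\frac1M\sum_jI(c_j;\Pi\mid\mathsf A)\ge\frac p{4000}.\tag{11}$$

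All information below is computed under $\mathbb P_0$.

**The first bound.** The $c_j$ are independent given $\mathsf A$, so the sum in (11) is at most $C$. Choose $\lambda=10^{-4}$ and

$$M=\min\{M_0,\lfloor\kappa/(4\cdot10^{15})\rfloor\}.$$

These satisfy (9) for sufficiently large $n_0$ and $\kappa_0$. Hence $C\ge Mp/4000=\Omega(\min\{rn\kappa,mn\})$.

**The second bound.** Write $v$ and $\omega$ for the collections over all blocks. Given $(A_j,v,\omega_{-j})$, the variables $(A_{-j},\mathcal L)$ are independent of $(\mathsf B,c_j)$. Conditioning on a transcript preserves this independence. Also, $c_j$ is independent of $(A_{-j},\omega_{-j})$ given $(A_j,v)$. The chain rule therefore gives

$$I(c_j;\Pi\mid\mathsf A)\le I(c_j;\Pi\mid A_j,v,\omega_{-j}).$$

Fix $(\omega_{-j},v_{-j})$. Alice can sample $(A_{-j},\mathcal L)$ privately, and Bob can sample $B_{-j}$ privately. We obtain a private-coin protocol on planted pair $j$, to which Theorem 3 applies.

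Let $J_j$ be its parameter $J$, averaged over the fixed variables. Since

$$I(A_j;\omega_j\mid v_j)=I(A_j;z_j\mid x_j)\le\tfrac p2\log(1/\sigma^2)=p\log p,$$

and likewise for $B_j$, we have

$$J_j\le2p\log p+I(A_j;\Pi\mid\omega,v)+I(B_j;\Pi\mid\omega,v).$$

All the matrices are independent given $(\omega,v)$. Hence $\sum_jJ_j\le2Mp\log p+2C$. Theorem 3, concavity of the square root, and (11) imply

$$1=O\Big(\lambda+\sqrt{\lambda\log p}+\sqrt{\lambda C/(Mp)}\Big).$$

Thus there is an absolute $c_1>0$ such that

$$\lambda\le c_1/\log p\quad\Longrightarrow\quad C=\Omega(Mp/\lambda).\tag{12}$$

Now take $M=M_0$ and

$$\lambda=\max\Big\{\sqrt{4\cdot10^7M_0/\kappa},\ (\log p/p)^{1/3}\Big\}.$$

If $\lambda\le c_1/\log p$, then (9) holds. The hypothesis on $\kappa$ says that $\sqrt{\kappa r/m}\le(rn)^{1/3}$. Since $M_0p=\Theta(mn)$, equation (12) gives

$$C=\Omega\Big(\frac{n\sqrt{rm\kappa}}{(\log p)^{1/3}}\Big).$$

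Otherwise $\sqrt{\kappa r/m}=O(\log p)$. Then $\Psi=O(\min\{rn\kappa,mn\}\log p)$, and the first bound gives $C=\Omega(\Psi/\log p)$.

Since $\log p\le2\log n$, both cases yield cost $\Omega(\Psi/\log n)$. ∎
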